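# A cutoff for the number of Gibbs passes that turn a particle smoother into an independent sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Filter-Smoother approximates the smoothing distribution of a hidden Markov model with horizon $T$ by $N$ paths that share most of their ancestors. Dubarry and Douc (2011) repair it by applying $K$ Gibbs passes to each path. We ask how many passes are needed, when $N$ and $T$ are both large, before no test can tell the population from $N$ independent exact draws. In the linear Gaussian model, with bounded observations and $N\ge\sqrt{T\ln T}$, the total variation distance falls from 1 to 0 within a bounded number of passes around
$$K=\frac{\ln (N\wedge T)+\frac12\ln T-\frac14\ln\ln T}{2\ln(1/\rho)},$$
where $\rho$ is explicit. For $N\ge T$ this is asymptotically $3/2$ times the mixing time of a single chain. Among all scan orders, the backward order of the original algorithm is the slowest and the odd–even order is the fastest. The upper bound comes from a general inequality that also covers the stochastic volatility model.

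## 1. Introduction

In a *hidden Markov model*, a Markov chain $(X_t)$ on a space $\mathbb X$, with initial law $\chi$ and transition kernel $M$ of density $m$, is seen through conditionally independent observations $Y_t$ with densities $g(X_t,\cdot)$. Fix a record $y_{0:T}$, and assume that the functions $g_t=g(\cdot,y_t)$ are positive and bounded. The *smoothing distribution* $\Pi$ is the law of $X_{0:T}$ given this record.

The Filter-Smoother of Kitagawa (1996) approximates $\Pi$ by the ancestral lines of a particle filter. These lines coalesce, which inflates the variance of the estimates (Poyiadjis et al., 2011; Jacob et al., 2015). Building on Gilks and Berzuini (2001), Dubarry and Douc (2011) resample the lines and move each one by $K$ backward passes of a single-site sampler. For fixed $T$ and $K\propto\ln N$, they prove that the average of a given function obeys the same central limit theorem as for i.i.d. draws.

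Degeneracy, however, is a phenomenon of long records, and a population of long paths can be examined in many directions at once. We therefore ask: *after how many passes does the genealogy become undetectable, and is the backward direction the right way to erase it?* Past that point, every procedure designed for i.i.d. samples can be applied to the output of one run.

Existing results do not locate this threshold. Propagation of chaos estimates concern $o(N)$ of the particles (Del Moral et al., 2007; Karjalainen et al., 2023). Marion et al. (2023) and Le Fay et al. (2026) treat the whole population of a standard SMC sampler by coupling every particle with an exact draw. This costs order $\ln N$ steps, as for independent chains started from a fixed point (Ycart, 1999). Karjalainen et al. (2023) also compare whole populations by conditioning on the previous generation. For $N\gg T$ in our setting, conditioning on the filter gives twice the mixing time of one chain. We show that the correct factor is $3/2$. The gain comes from averaging over the filter, and is related to the approximate independence of permutation mixtures proved by Han and Niles-Weed (2024).

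Section 2 describes the algorithm and the distance. Section 3 gives the general upper bound. Section 4 treats the two models of Dubarry and Douc and contains the cutoff theorem. The proofs are in the Appendix.

## 2. The improved particle path population

Put $n=T+1$. The bootstrap filter draws $\xi_0^1,\dots,\xi_0^N$ independently from $\chi$. For $1\le t\le T$, independently over $j$ given the past, it selects a parent $A_t^j=i$ with probability $\omega_{t-1}^i\propto g_{t-1}(\xi_{t-1}^i)$ and draws $\xi_t^j\sim M(\xi_{t-1}^{A_t^j},\cdot)$. Write $\boldsymbol\xi_t^j\in\mathbb X^{t+1}$ for the ancestral line of $\xi_t^j$. The Filter-Smoother is
$$\Pi^N=\sum_i\omega_T^i\,\delta_{\boldsymbol\xi_T^i}.$$
One more selection, with indices $A_{T+1}^j$, gives paths $\tilde\xi^1,\dots,\tilde\xi^N$ that are conditionally i.i.d. with law $\Pi^N$.

A *pass* $Q$ redraws each of the $n$ coordinates from its full conditional law under $\Pi$, in a fixed *scan order*. The backward order $T,\dots,0$ is the one used by Dubarry and Douc. The forward order is its reverse. The odd–even order updates all odd times and then all even times. Each order uses $n$ updates.

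With $R=Q^K$, the output consists of conditionally independent paths $\zeta^j\sim R(\tilde\xi^j,\cdot)$. We study
$$d_{N,T}(K)=\sup_{\mathsf A}\big|\mathbb P(\zeta^{1:N}\in \mathsf A)-\Pi^{\otimes N}(\mathsf A)\big|,$$
which is nonincreasing in $K$.

We write $\|\cdot\|_p$ for the norm of $L^p(\Pi)$ and $\mathrm{KL}$ for relative entropy. The positive constants $c,C$ may change from line to line. They never depend on $N$, $T$, $K$ or the scan order.

## 3. Properties of the population

### 3.1. A moment inequality for the initialization

Let $\eta_t$ be the law of $X_t$ given $y_{0:t-1}$. Set $\psi_{T+1}=1$ and $\psi_t=g_t\,M\psi_{t+1}/\eta_tg_t$. Then $\psi_t$ is the density of the $t$-th marginal of $\Pi$ with respect to $\eta_t$.

**(A1)** There are $V:\mathbb X\to[1,\infty)$, $\lambda\in(0,1)$ and $b\ge1$ such that, for all $t\le T$:

1. $e^{-V}\le\psi_t\le b$;
2. $\chi V^4\le b$, and $\mu(g_tMV^q)\le(\lambda\,\mu V^q+b)\,\mu g_t$ for $q\in\{1,4\}$ and every probability measure $\mu$.

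When $m$ and $g$ are bounded above and away from zero, (A1) holds with a constant $V$. Section 4 gives non-compact examples. In the present section, $C$ depends only on $\lambda$ and $b$.

**Proposition 1.** *Assume (A1), and let $\bar\Pi=\mathbb E\Pi^N$. Then $\mathrm{KL}(\bar\Pi\|\Pi)\le Cn/N$. Moreover, there is an event $\Omega$, determined by the filter, with $\mathbb P(\Omega^c)\le Cn/N$ and*
$$\big(\mathbb E[\mathbf 1_\Omega|\Pi^Nh|^p]\big)^{1/p}\le C\sqrt{pn/N}\,\|h\|_p\tag{1}$$
*for all $p\ge2$ and all $h\in L^p(\Pi)$ with $\Pi h=0$.*

The proof, in Appendix A, uses the classical Feynman–Kac martingale (Del Moral, 2004). Del Moral et al. (2026) obtain the order $\sqrt{n/N}$ for bounded functions in non-compact time-homogeneous models. Here we need the norm $\|h\|_p$ and the dependence on $p$.

### 3.2. Distance to an independent sample

**(A2)** The kernel $R$ leaves $\Pi$ invariant, and there are $\tau\in(0,1]$ and $D>0$ such that:

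1. $\|Rf\|_{2/\tau}\le\|f\|_2$ for all $f\in L^2(\Pi)$;
2. $R(x,\mathrm dz)=\kappa(x,z)\Pi(\mathrm dz)$, and $\kappa_2(x)=\int\kappa(x,z)^2\Pi(\mathrm dz)$ satisfies $\|\kappa_2\|_{1/\tau}\le1+D$.

Informally, $\tau$ measures what a chain remembers of its starting point in the worst direction, and $D$ measures what it remembers in all directions together.

**Theorem 1.** *Under (A1) and (A2), for all $N$ and $T$,*
$$d_{N,T}(K)\le C\big[(N\wedge n)^2\,\tau D+n\tau\big]^{1/5}.$$

The proof is in Appendix B. It applies to any kernel $R$ satisfying (A2).

## 4. Examples

In this section, constants may depend on the model parameters and on a fixed bound $\bar y$ for the observations. For $a\in(0,1/2)$, put
$$\rho_-=4a^2,\qquad\rho_+=\frac a{1-a},\qquad\text{so that}\quad\rho_+^2<\rho_-<\rho_+<1 .$$

### 4.1. Linear Gaussian model

Let $X_{t+1}=\phi X_t+\sigma_uU_t$ and $Y_t=X_t+\sigma_vU'_t$. The noises are independent standard Gaussian variables, $0<\phi<1$, and $X_0$ has the stationary law. Assume $|y_t|\le\bar y$, and define
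$$a=\frac{\phi}{1+\phi^2+\sigma_u^2/\sigma_v^2},\qquad K(\rho)=\frac{\ln(N\wedge T)+\frac12\ln T-\frac14\ln\ln T}{2\ln(1/\rho)}.$$

**Theorem 2.** *Let $T\ge3$ and $N\ge\sqrt{T\ln T}$.*

*(i) For every scan order and every $s\ge0$,*
$$K\ge K(\rho_+)+s\quad\Longrightarrow\quad d_{N,T}(K)\le C\rho_+^{2s/5}.$$
*For the odd–even order, the same holds with $\rho_-$ in place of $\rho_+$.*

*(ii) For every $\varepsilon>0$ there are $s$ and $T_0$ such that, for $T\ge T_0$ and every scan order,*
$$K\le K(\rho_-)-s\quad\Longrightarrow\quad d_{N,T}(K)\ge1-\varepsilon.$$
*For the backward and forward orders, the same holds with $\rho_+$ in place of $\rho_-$.*

Thus the backward and forward orders have a cutoff at $K(\rho_+)$, and the odd–even order has a cutoff at $K(\rho_-)$, each with a bounded window. Every other order lies between these two, up to a bounded number of passes.

The proof, in Appendix E, gives an upper bound valid for every $N\ge1$. Consequently, for these three orders and their respective rates $\rho$, the distance $\sup_Nd_{N,T}(K)$ has a cutoff at
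$$\frac{\frac32\ln T-\frac14\ln\ln T}{2\ln(1/\rho)}.$$
For comparison, one chain forgets a typical starting point when $D$ becomes small. This takes about $\ln T/(2\ln(1/\rho))$ passes.

The threshold has a simple interpretation. After $K$ passes there are $L\asymp T/\sqrt K$ slowest directions. In each of them, common ancestry increases the variance of the population mean by a relative amount of order $(N\wedge T)\rho^{2K}$. A chi-square test detects this excess as long as it exceeds $L^{-1/2}$.

For the lower bound, the effect of common ancestry must be shown to be present with high probability. A variance estimate does not suffice, and the genealogical bounds of Jacob et al. (2015) require weights bounded away from zero. We use the following small-ball estimate, in which $\bar x=N^{-1}\sum_j\tilde\xi^j$.

**Proposition 2.** *For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $N_0$ with the following property. If $N\wedge T\ge N_0$, there are random variables $\theta_t\in[0,1]$ with $\sum_t\mathbb E(1-\theta_t)\le\varepsilon T$ such that*
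$$\mathbb P\left(|\langle u,\bar x\rangle-z|<c_\varepsilon\gamma\sqrt{\frac{N\wedge T}{N|I|}},\ \ \sum_{t\in I}u_t\theta_t\ge\gamma\right)\le\varepsilon$$
*for all nonempty $I\subset\{0,\dots,T\}$, $u\in[0,\infty)^n$, $z\in\mathbb R$ and $\gamma>0$.*

The proof is in Appendix C.

The scan order enters through the Gauss–Seidel matrix $B$ (Roberts and Sahu, 1997). This is the matrix of one pass of the updates $x_t\leftarrow a_t(x_{t-1}+x_{t+1})$, with missing neighbours omitted. We use only that $a_t=a$ for $0<t<T$ and that $0\le a_0,a_T\le2a$.

The spectral radius of $B$ does not depend on the order (Young, 1971). It is also well known that the spectral radius can misrepresent the early iterations of such non-normal matrices (Trefethen and Embree, 2005). Since $K\ll T$ here, we estimate the powers of $B$ directly.

**Proposition 3.** *Let $T\ge3$ and $K\ge1$.*

*(i) With $\rho=\rho_+$ for any order, or $\rho=\rho_-$ for the odd–even order, the operator and Frobenius norms satisfy*
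$$\|B^K\|\le C\rho^K,\qquad\|B^K\|_F^2\le CT\rho^{2K}(K^{-1/2}+T^{-1}).$$

*(ii) Take $\rho=\rho_-$ for any order, or $\rho=\rho_+$ for the backward or forward order. Let $\ell=\lceil\sqrt K\rceil$. If $K$ is large enough, there is an integer $k_0$ with $|k_0|\le K$ such that*
$$\sum_{t\in I+k_0}\ \sum_{s\in J}(B^K)_{ts}\ge c\,\ell\rho^K$$
*whenever $I\subset[5K,T-5K]$ consists of $\ell$ consecutive integers, $J\subset I$ and $|J|\ge3\ell/4$.*

The proof is in Appendix D.

### 4.2. Stochastic volatility model

Let $X_{t+1}=\alpha X_t+\sigma U_t$ and $Y_t=\beta e^{X_t/2}U_t'$, with $0<\alpha<1$ and a stationary start. Assume $1/\bar y\le|y_t|\le\bar y$. Dubarry and Douc give a rejection sampler for the exact Gibbs updates. Define $\rho_\pm$ from $a=\alpha/(1+\alpha^2)$.

**Theorem 3.** *With $\rho=\rho_+$ for any order, or $\rho=\rho_-$ for the odd–even order, and for all $N,K\ge1$ and $T\ge3$,*
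$$d_{N,T}(K)\le C\big[(N\wedge T)^2\,T\rho^{4K}+T\rho^{2K}\big]^{1/5}.$$
*In particular, $3\ln T/(4\ln(1/\rho))+O(1)$ passes achieve any prescribed accuracy for all $N$.*

The proof is in Appendix F.

## 5. Conclusion

In the linear Gaussian model, the genealogy of the Filter-Smoother disappears abruptly. The horizon determines when this happens, and particles beyond $N=T$ do not delay it. The backward direction was designed to carry diversity from the end of the record to its beginning. For the present criterion it is no better than the forward direction. It needs asymptotically $\ln\rho_-/\ln\rho_+$ times as many passes as the odd–even order, and this ratio tends to 2 as $a\to0$.

The results assume exact Gibbs updates and observations in a fixed compact set. We have not proved a matching lower bound for the stochastic volatility model, nor for $N<\sqrt{T\ln T}$.

# Appendix

We repeatedly use the variational formula
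$$\mathrm{KL}(\mu\|\Pi)=\sup_f\{\mu f-\ln\Pi e^f\}.\tag{2}$$
We also use Chebyshev's association inequality: $\mu(gW)\le\mu g\cdot\mu W$ when $g$ is a nonincreasing function of $W$. Its use in drift conditions for particle systems is known; see Del Moral et al. (2026) and the references there.

## A. Proof of Proposition 1

Let $\mathcal F_t$ be the history of the filter up to time $t$, and let $\eta_t^N=N^{-1}\sum_i\delta_{\boldsymbol\xi_t^i}$. Given $\mathcal F_{t-1}$, the paths $\boldsymbol\xi_t^i$ are i.i.d.; call their law $\Phi_t^N$. Functions on $\mathbb X$ act on the last coordinate of a path.

**Localization.** By (A1), $\mathbb E\eta_t^NV^4=\mathbb E\Phi_t^NV^4\le b/(1-\lambda)$. Hence $\Delta_t=\eta_t^NV-\Phi_t^NV$ satisfies $\mathbb E\Delta_t^4\le C/N^2$. Iterating (A1) with $q=1$ gives
$$\Phi_t^NV\le b/(1-\lambda)+\sum_{s<t}\lambda^{t-s}|\Delta_s|.$$
Put $v=1+b/(1-\lambda)$, $G_t=\{\Phi_t^NV\le v\}$ and $G_t'=\{\eta_t^NV\le v+1\}$. The inequalities of Minkowski and Markov give
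$$\mathbb P(G_t^c)+\mathbb P\big((G_t')^c\big)\le C/N^2.\tag{3}$$
On $G_t$, Jensen's inequality gives $\Phi_t^N\psi_t\ge e^{-v}$.

**The martingale.** Let $h_t=\Pi[h\mid X_{0:t}]$, $Z_t=\prod_{s<t}\eta_s^Ng_s/\eta_sg_s$, and
$$\Gamma_t(h)=Z_t\,\eta_t^N(\psi_th_t),\qquad\Gamma_{-1}(h)=\Pi h.$$
Under $\Pi$, the transition density at time $t$ is proportional to $m(x,x')\psi_t(x')$. Therefore $Z_t\Phi_t^N(\psi_th_t)=\Gamma_{t-1}(h)$. So $\Gamma_t(h)$ is a martingale, and $\Gamma_T(h)=\Gamma_T(1)\,\Pi^Nh$.

**Entropy.** Under the probability $\Gamma_T(1)\cdot\mathbb P$, the path $\tilde\xi^1$ has law $\Pi$. By data processing, as in Naesseth et al. (2018),
$$\mathrm{KL}(\bar\Pi\|\Pi)\le-\mathbb E\ln\Gamma_T(1)=-\sum_t\mathbb E\ln r_t,\qquad r_t=\frac{\eta_t^N\psi_t}{\Phi_t^N\psi_t}.$$
We always have $-\ln r_t\le W_t:=\eta_t^NV+\ln b$, and $\mathbb EW_t^2\le C$. Hence
$$-\ln r_t\le\mathbf 1_{G_t}\big[1-r_t+2(r_t-1)^2\big]+W_t\big[\mathbf 1_{G_t\cap\{r_t<1/2\}}+\mathbf 1_{G_t^c}\big].$$
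On $G_t$, given $\mathcal F_{t-1}$, $r_t$ is the average of $N$ i.i.d. variables with mean 1 and values in $[0,be^v]$. The first term therefore has mean at most $C/N$, and a fourth moment bound gives $\mathbb P(G_t\cap\{r_t<1/2\})\le C/N^2$. By Cauchy–Schwarz and (3), the second term also has mean at most $C/N$.

**Moments.** Let $H_t=G_t\cap\{\Gamma_{t-1}(1)\le2\}\in\mathcal F_{t-1}$, and set
$$\Gamma_t'(h)=\sum_{s\le t}\mathbf 1_{H_s}\big(\Gamma_s(h)-\Gamma_{s-1}(h)\big).$$
On $H_t$ we have $Z_t\psi_t\le2be^v$. Thus
$$\mathbb E\big|\mathbf 1_{H_t}Z_t(\psi_th_t)(\boldsymbol\xi_t^i)\big|^p\le C^{p-1}\,\mathbb E\big[Z_t\eta_t^N(\psi_t|h_t|^p)\big]=C^{p-1}\Pi|h_t|^p\le C^p\|h\|_p^p.$$
It follows that $\Gamma_T'(h)$ is a sum of $nN$ martingale differences, indexed by $(t,i)$, each with $L^p(\mathbb P)$ norm at most $C\|h\|_p/N$. Rio (2009) proved that, for $p\ge2$, the squared $L^p$ norm of a sum of martingale differences is at most $p-1$ times the sum of their squared $L^p$ norms. This gives
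$$(\mathbb E|\Gamma_T'(h)|^p)^{1/p}\le C\sqrt{pn/N}\,\|h\|_p.$$

Let $\Omega=\bigcap_tG_t\cap\{\max_t|\Gamma_t'(1)|\le1/2\}$. Doob's inequality and (3) give $\mathbb P(\Omega^c)\le Cn/N$. On $\Omega$, induction shows that every $H_t$ occurs and that $\Gamma_t(1)\in[1/2,3/2]$. So $|\Pi^Nh|\le2|\Gamma_T'(h)|$ on $\Omega$ when $\Pi h=0$. ∎

## B. Proof of Theorem 1

Put $\varepsilon=(N\wedge n)^2\tau D+n\tau$. We may assume that $\varepsilon$ is below any fixed positive constant.

**Two consequences of (A2).** The first is classical (Ahlswede and Gács, 1976; see also Salez, 2026). Since $e^{Rf/2}\le Re^{f/2}$, (A2) gives $\tau\ln\Pi e^{Rf/\tau}\le\ln\Pi e^f$. By (2),
$$\mathrm{KL}(\mu R\|\Pi)\le\tau\,\mathrm{KL}(\mu\|\Pi).\tag{4}$$
The second is
$$\|Rf\|_p\le\sqrt{ep\tau}\,\|f\|_2\qquad\text{if }\Pi f=0\text{ and }2\le p\le P:=2/\tau.\tag{5}$$
To prove it, take $\|f\|_2=1$ and $s=\sqrt{p/P}$. Then $\Pi|1+sRf|^P\le(1+s^2)^{P/2}\le e^{p/2}$. Where $Rf\ge0$, Bernoulli's inequality gives $(1+sRf)^P\ge(\sqrt{P/p}\,Rf)^p$. Hence $\Pi(Rf)_+^p\le(ep/P)^{p/2}$. Adding the same bound for $-f$ yields (5).

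**Case $N\le n\varepsilon^{-1/4}$.** Let $\mu_i$ be the law of $\tilde\xi^i$ given $\zeta^{1:i-1}$, and write $\mathrm I$ for mutual information. By the chain rule and (4),
$$\mathrm{KL}\big(\mathrm{Law}(\zeta^{1:N})\|\Pi^{\otimes N}\big)=\sum_i\mathbb E\,\mathrm{KL}(\mu_iR\|\Pi)\le\tau\sum_i\big[\mathrm{KL}(\bar\Pi\|\Pi)+\mathrm I(\tilde\xi^i;\zeta^{1:i-1})\big].$$
Each mutual information is at most
$$\mathrm I(\tilde\xi^{1:N};\zeta^{1:N})\le N\!\int\!\bar\Pi(\mathrm dx)\,\mathrm{KL}(R(x,\cdot)\|\Pi)\le N\,\bar\Pi(\ln\kappa_2)\le N\big[D+\tau\,\mathrm{KL}(\bar\Pi\|\Pi)\big].$$
The last step applies (2) to $\tau^{-1}\ln\kappa_2$. By Proposition 1, the total relative entropy is at most
$$Cn\tau+N^2\tau D+CNn\tau^2\le C\varepsilon^{1/2}.$$
Pinsker's inequality gives $d_{N,T}(K)\le C\varepsilon^{1/4}$.

**Case $N>n\varepsilon^{-1/4}$.** Now $n^2\tau D\le\varepsilon$. We use a truncated second moment, a standard device for mixtures (Ingster and Suslina, 2003).

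Given the filter, the $\zeta^i$ are i.i.d. with density $1+f$ with respect to $\Pi$, where $f(z)=\Pi^N(\kappa(\cdot,z)-1)$. By invariance, $\kappa(\cdot,z)-1$ is centred for almost every $z$. Also $\iint(\kappa-1)^2\,\mathrm d\Pi\,\mathrm d\Pi\le D$. So (1) gives $\mathbb E[\mathbf 1_\Omega\|f\|_2^2]\le CnD/N$, and the event
$$E=\Omega\cap\{\|f\|_2^2\le\varepsilon^{-1/5}nD/N\}$$
satisfies $\mathbb P(E^c)\le C\varepsilon^{1/5}$.

Let $(E',f')$ be an independent copy of $(E,f)$, and put $X=\mathbf 1_E\mathbf 1_{E'}N\,\Pi(ff')$. Since $\Pi f'=0$, we have $\Pi(ff')=\Pi^N(Rf')$. For $2\le p\le2/\tau$, condition on the copy and apply (1) and (5):
$$(\mathbb E|X|^p)^{1/p}\le CN\sqrt{pn/N}\,\sqrt{p\tau}\,\sqrt{\varepsilon^{-1/5}nD/N}\le Cp\,\varepsilon^{2/5}.$$
For $p>2/\tau$, the same bound holds because $|X|\le\varepsilon^{-1/5}nD\le p\,\varepsilon^{4/5}$. Summing the exponential series gives $\mathbb Ee^X-1\le C\varepsilon^{2/5}$.

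The part of the law of $\zeta^{1:N}$ carried by $E$ has density
$$\mathcal L(z_{1:N})=\mathbb E\Big[\mathbf 1_E\prod_i(1+f(z_i))\Big].$$
Under $\Pi^{\otimes N}$, the mean of $\mathcal L$ is $\mathbb P(E)$. Since $1+\Pi(ff')\ge0$, its variance is
$$\mathbb E\big[\mathbf 1_E\mathbf 1_{E'}\{(1+\Pi(ff'))^N-1\}\big]\le\mathbb Ee^X-1.$$
Therefore $d_{N,T}(K)\le\mathbb P(E^c)+\frac12(\operatorname{Var}\mathcal L)^{1/2}\le C\varepsilon^{1/5}$. ∎

## C. Proof of Proposition 2

**Verification of (A1).** Write $\Pi=\mathcal N(\bar m,\Sigma)$. The precision matrix is tridiagonal. In each row, the diagonal entry exceeds the sum of the absolute off-diagonal entries by at least $\sigma_v^{-2}$. Hence the eigenvalues of $\Sigma$ lie in $[c,C]$, and the equation $\Sigma^{-1}\bar m=y_{0:T}/\sigma_v^2$ gives $|\bar m_t|\le\bar y$.

By the Kalman recursion, $\eta_t$ has mean in $[-\bar y,\bar y]$ and variance in $[c,C]$. Thus $\ln\psi_t$ is a quadratic with bounded coefficients. Its second derivative is at most $-\sigma_v^{-2}$, because $M\psi_{t+1}$ is log-concave. This gives the first part of (A1) with $V=C(1+x^2)$.

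By association, reweighting a law by $g_t$ increases the $L^{2q}$ norm of the state by at most $2\bar y$. The kernel $M$ sends a norm $r$ to at most $\phi r+C$. This gives the second part of (A1).

The rest of the proof shows that most paths pass through a few ancestors, and then translates these ancestors. Bounding fluctuations from below by a cheap perturbation is a general principle; see Chatterjee (2019).

**Most paths pass through heavy ancestors.** The joint density of all positions and parent indices is
$$p=\prod_j\chi(\xi_0^j)\ \prod_{t=1}^T\prod_j\omega_{t-1}^{A_t^j}\,m(\xi_{t-1}^{A_t^j},\xi_t^j)\ \prod_j\omega_T^{A_{T+1}^j}.\tag{6}$$
Let $w_t^i$ be the fraction of the paths $\tilde\xi^{1:N}$ that pass through particle $(t,i)$. Let $\nu_t^i$ be the number of children of that particle. For $\delta\in(0,1)$ and an integer $r\ge1$, set
$$h=\delta\,\frac{N\wedge T}N,\qquad\mathcal H_t=\{i:w_t^i>h,\ \nu_t^i\le r\},\qquad\theta_t=\sum_{i\in\mathcal H_t}w_t^i.$$
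These quantities depend only on the parent indices, and $|\mathcal H_t|\le1/h$.

Call $(t,j)$ *central* if $|\xi_t^j|\le r_0$. Proposition 1 and (2) give $\bar\Pi(|x|^2)\le Cn$. So the expected $w$-mass of the non-central particles, summed over $t$, is at most $CT/r_0^2$.

Fix $1\le t\le T$. Condition on all positions and on the indices $A_s$ for $s>t$; this determines $w_t$. By (6), the $A_t^j$ are then independent, and $A_t^j=i$ has probability proportional to $g_{t-1}(\xi_{t-1}^i)m(\xi_{t-1}^i,\xi_t^j)$.

On $G_{t-1}'$, at least half of the possible parents lie in a fixed compact set. On this event, a central particle therefore chooses any given parent with probability at most $\Lambda/N$. It chooses each parent in the compact set with probability at least $1/(\Lambda N)$. Here $\Lambda$ depends on $r_0$. This has two consequences.

First, a central particle has at most $\Lambda$ siblings on average. Its parent thus has more than $r$ children with probability at most $\Lambda/r$.

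Second, let $\mathcal S_t$ be the set of central $j$ with $w_t^j\le h$, and let $q_t$ be its $w$-mass. Consider two members of $\mathcal S_t$. For $N\ge2\Lambda$, the probability that they share a parent chosen by no other member is at least
$$\frac N2\,(\Lambda N)^{-2}(1-\Lambda/N)^N\ge c_\Lambda/N.$$
The function $F(w)=w\min(w/(2h),1)$ is superadditive. So $\mathcal U_t=\sum_iF(w_t^i)\in[0,1]$ can only grow as $t$ decreases. Each pair $\{j,l\}$ that merges as above adds at least $w_t^jw_t^l/h$. On $G_{t-1}'$, the conditional mean of $\mathcal U_{t-1}-\mathcal U_t$ is therefore at least $c_\Lambda(q_t^2-h)/(2Nh)$. Summing over $t$ gives
$$\sum_{t=1}^T\mathbb E\big[q_t^2\mathbf 1_{G_{t-1}'}\big]\le Th+2Nh/c_\Lambda\le\delta T(1+2/c_\Lambda).$$

Combining these estimates with (3) and Cauchy–Schwarz, we obtain
$$\sum_t\mathbb E(1-\theta_t)\le2+T\Big[\frac C{r_0^2}+\frac C{N^2}+\frac\Lambda r+\sqrt{\delta(1+2/c_\Lambda)}\Big].$$
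This is at most $\varepsilon T$ if we choose $r_0$ first, then $r$ and $\delta$, and finally $N_0$.

**Translating the heavy ancestors.** With the parent indices fixed, let
$$\partial=\sum_{t\in I}\sum_{i\in\mathcal H_t}\partial/\partial\xi_t^i .$$
Then $\partial\langle u,\bar x\rangle=\sum_{t\in I}u_t\theta_t\ge0$. The weights in (6) contribute
$$\sum_t\Big[\sum_i\nu_t^i\ln g_t(\xi_t^i)-N\ln\sum_ig_t(\xi_t^i)\Big]$$
to $\ln p$. Differentiating this expression and the Gaussian factors twice gives
$$-\partial^2\ln p\le C\sum_{t\in I}\sum_{i\in\mathcal H_t}\big[1+\nu_t^i+N\omega_t^i(\xi_t^i-y_t)^2\big].$$

On $G_t'$ we have $\sum_ig_t(\xi_t^i)\ge cN$, so each term $N\omega_t^i(\xi_t^i-y_t)^2$ is bounded by a constant. Off $G_t'$, association bounds the sum of these terms over $i$ by $CN\eta_t^NV$. By (3) and Cauchy–Schwarz, this contributes at most $C$ to the expectation. Hence
$$\mathbb E(\partial\ln p)^2=\mathbb E(-\partial^2\ln p)\le Cr|I|/h.$$
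The integrations by parts here and below are valid because $p$ has Gaussian decay and its logarithmic derivatives grow polynomially.

Let $\varphi$ be $\langle u,\bar x\rangle-z$ clipped to $[-\Delta,\Delta]$. Then
$$\gamma\,\mathbb P\Big(|\langle u,\bar x\rangle-z|<\Delta,\ \sum_{t\in I}u_t\theta_t\ge\gamma\Big)\le\mathbb E\,\partial\varphi=-\mathbb E[\varphi\,\partial\ln p]\le\Delta\sqrt{Cr|I|/h}.$$
Taking $\Delta=\varepsilon\gamma\sqrt{h/(Cr|I|)}$ completes the proof. ∎

## D. Proof of Proposition 3

Call a step $t\to t'$ between neighbours *old* if $t'$ comes after $t$ in the scan order. Give each step leaving $t$ the weight $a_t$. Expanding the updates shows that $(B^K)_{ts}$ is the total weight of the walks from $t$ to $s$ whose last step is their $K$-th old step.

Each edge is old in exactly one direction. So there is a function $H$ on $\{0,\dots,T\}$ that increases by 1 along old steps and decreases by 1 along the others. Every walk contributing to $(B^K)_{ts}$ has length
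$$2K-H(s)+H(t).\tag{7}$$

**(i)** Fold $\mathbb Z$ onto $\{0,\dots,T\}$ by reflections, and call this map $\pi$. A step leaving $0$ or $T$ has two lifts, and $a_0,a_T\le2a$. We may therefore bound $(B^K)_{ts}$ by the total weight of the lifted walks from $t$, with weight $a$ per step.

By (7), the length of a lift plus its absolute displacement is at least $2K$. So the lift makes at least $K$ steps in one direction. Cut it at the $K$-th such step. The initial pieces with $j$ opposite steps have total weight $\rho_+^Kp_K(j)$, where
$$p_K(j)=\binom{K-1+j}{j}a^j(1-a)^K$$
is a negative binomial law. The final pieces have total weight at most $1/(1-2a)$. Consequently, with $\rho=\rho_+$,
$$(B^K)_{ts}\le C\rho^K\,\mathbb P(\pi(t+S)=s),\tag{8}$$
where the law of $S$ is a fixed mixture of translates and reflections of $p_K$.

For the odd–even order, the length (7) lies in $\{2K-1,2K,2K+1\}$. Then (8) holds with $\rho=\rho_-$ and with $S$ a simple random walk run for one of these three times.

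By (8), the row sums of $B^K$ are at most $C\rho^K$. So are the column sums, because $T+1$ consecutive integers contain at most two preimages of $s$. This bounds $\|B^K\|$.

The binomial and negative binomial laws above are unimodal, with maximum at most $CK^{-1/2}$. A unimodal law gives a residue class modulo $k$ a mass of at most $1/k$ plus twice its maximum. So each entry of $B^K$ is at most $C\rho^K(K^{-1/2}+T^{-1})$. Together with the row sums, this bounds $\|B^K\|_F^2$.

**(ii)** All the walks used below have length at most $3K$ and avoid the endpoints.

For the backward order, $(B^K)_{ts}=\rho_+^Kp_K(K+s-t)$. Take $k_0=K-\lfloor Ka/(1-a)\rfloor$. For $t\in I+k_0$ and $s\in I$, the argument of $p_K$ is within $\ell$ of its mean. The local limit theorem gives $(B^K)_{ts}\ge c\rho_+^K/\sqrt K$, and summing proves the claim. The forward order is symmetric.

For an arbitrary order, take $k_0=0$. Call $s$ *visible* if some step $s'\to s$ is old. One of any two neighbours is visible, so $J$ contains at least $\ell/5$ visible points when $K$ is large.

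Let $s,t\in J$ be visible. Every walk from $t$ that has length (7) and ends with the step $s'\to s$ contributes to $(B^K)_{ts}$. This length has the parity of $s-t$, and $|s-t|\le\ell$. The local limit theorem gives
$$(B^K)_{ts}\ge c\,(2a)^{2K-H(s)+H(t)}/\sqrt K.$$
Hence $(B^K)_{ts}+(B^K)_{st}\ge c\rho_-^K/\sqrt K$. Summing over visible pairs proves the claim. ∎

## E. Proof of Theorem 2

By linearity and invariance,
$$R(x,\cdot)=\mathcal N\big(\bar m+B^K(x-\bar m),\ \Sigma-B^K\Sigma(B^K)^\top\big).$$

**(i)** Let $s_j$ be the singular values of $\Sigma^{-1/2}B^K\Sigma^{1/2}$. After whitening, and rotating the input and the output, $R$ is the product of the kernels $\mathcal N(s_jx_j,1-s_j^2)$.

By Proposition 3(i), we may choose $\tau=C\rho^{2K}\ge4\max_js_j^2$. We may also assume $n\tau\le1$, since otherwise (9) below is trivial. The theorem of Nelson (1973) states that such a product is a contraction from $L^2$ to $L^p$ of the standard Gaussian measure when $\max_js_j^2\le1/(p-1)$. This gives the first part of (A2). Direct integration gives
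$$\kappa_2(x)=\prod_j(1-s_j^4)^{-1/2}\exp\frac{s_j^2x_j^2}{1+s_j^2},$$
$$\|\kappa_2\|_{1/\tau}\le\prod_j(1-s_j^4)^{-1/2}(1-2s_j^2/\tau)^{-\tau/2}\le e^{3\sum_js_j^2}.$$
Since $\sum_js_j^2\le1/4$, (A2) holds with $D=C\|B^K\|_F^2$. Theorem 1 and Proposition 3(i) yield, for every $N\ge1$,
$$d_{N,T}(K)\le C\big[(N\wedge T)^2T\rho^{4K}(K^{-1/2}+T^{-1})+T\rho^{2K}\big]^{1/5}.\tag{9}$$
Now $K(\rho)\asymp\ln T$ and
$$\rho^{2K(\rho)}=\frac{(\ln T)^{1/4}}{(N\wedge T)\sqrt T}.\tag{10}$$
If $K\ge K(\rho)+s$ and $N\ge\sqrt{T\ln T}$, the bracket in (9) is at most $C\rho^{4s}+\rho^{2s}$. This proves (i).

**(ii)** By monotonicity it suffices to take $K=\lfloor K(\rho)-s\rfloor$. We will fix $s$ in terms of $\varepsilon\in(0,1)$ and then take $T$ large.

Choose $L\ge T/(2\ell)$ disjoint intervals $I_1,\dots,I_L$ as in Proposition 3(ii). With $\bar\zeta=N^{-1}\sum_i\zeta^i$, define
$$S_j=\sqrt{N/\ell}\sum_{t\in I_j+k_0}(\bar\zeta_t-\bar m_t),\qquad1\le j\le L.$$
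Under $\Pi^{\otimes N}$, $S\sim\mathcal N(0,\Sigma_0)$ with $\|\Sigma_0\|\le C$. For the algorithm, given $\tilde\xi^{1:N}$, $S\sim\mathcal N(\mu,\Sigma_1)$, where
$$\mu_j=\sqrt{N/\ell}\,\langle u^j,\bar x-\bar m\rangle,\qquad u^j_{t'}=\sum_{t\in I_j+k_0}(B^K)_{tt'}.$$
The matrix $\Sigma_0-\Sigma_1$ is positive semidefinite, with norm at most $C\rho_+^{2K}\le C\rho^K$. By (10), $\rho^K=o(T^{-1/2})$ for fixed $s$. So $\operatorname{tr}(\Sigma_0-\Sigma_1)=o(\sqrt L)$.

If $\sum_{t\in I_j}(1-\theta_t)<\ell/8$, then $\theta_t\ge1/2$ on at least three quarters of $I_j$. Proposition 3(ii) then gives $\sum_{t\in I_j}u_t^j\theta_t\ge c\ell\rho^K$. By Markov's inequality, the probability that this condition fails, averaged over $j$, is at most $8\varepsilon T/(L\ell)\le16\varepsilon$.

Apply Proposition 2 with $\gamma=c\ell\rho^K$. The expected proportion of indices $j$ with $|\mu_j|<c_\varepsilon'\rho^K\sqrt{N\wedge T}$ is at most $17\varepsilon$. So, with probability at least $1-34\varepsilon$,
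$$|\mu|^2\ge\tfrac12(c_\varepsilon')^2L\,(N\wedge T)\rho^{2K}\ge c_\varepsilon''\rho^{-2s}\sqrt L.$$
The last step uses (10) and $L\ge cT/\sqrt{\ln T}$. Fix $s$ so that $c_\varepsilon''\rho^{-2s}\ge4/\varepsilon$.

Consider the event
$$\mathsf A=\{|S|^2>\operatorname{tr}\Sigma_0+\sqrt L/\varepsilon\}.$$
Under $\Pi^{\otimes N}$, $|S|^2$ has mean $\operatorname{tr}\Sigma_0$ and variance at most $CL$. So $\mathsf A$ has probability at most $C\varepsilon^2$.

For the algorithm, condition on starting paths with $|\mu|^2\ge4\sqrt L/\varepsilon$. For large $T$, the mean of $|S|^2$ exceeds the threshold by at least $|\mu|^2/2$, and its variance is at most $C(L+|\mu|^2)$. So $\mathsf A$ has conditional probability at least $1-C\varepsilon$. Hence $d_{N,T}(K)\ge1-C\varepsilon$, with $C$ independent of $\varepsilon$. ∎

## F. Proof of Theorem 3

**Verification of (A1).** We have $g_t(x)\propto\exp(-x/2-c_te^{-x})$ with $0<c_-\le c_t\le c_+$. Put $W_c(x)=c_*+x/2+ce^{-x}$, where $c_*$ is chosen so that $W_{c_-}\ge1$.

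The ratio $MW_{c_+}^q/W_{c_-}^q$ tends to $0$ at $-\infty$ and to $\alpha^q$ at $+\infty$. Hence $MW_{c_+}^q\le\lambda W_{c_t}^q+b$ for some $\lambda<1$ and $b$. Since $g_t$ is a decreasing function of $W_{c_t}$, association gives the second part of (A1) for any large multiple $V$ of $W_{c_+}$.

Let $s_t=(\ln\psi_t)'$, so that $s_{T+1}=0$. Differentiating the definition of $\psi_t$ gives
$$s_t(x)=c_te^{-x}-\tfrac12+\alpha\,\Pi[s_{t+1}(X_{t+1})\mid X_t=x].$$
By induction, $s_t(x)\ge c_-e^{-x}-c'$, where $c'=1/(2-2\alpha)$. By likelihood ratio ordering, each transition of $\Pi$ from $x$ stochastically dominates $\mathcal N(\alpha x-\sigma^2c',\sigma^2)$. Thus $\Pi[e^{-X_{t+k}}\mid X_t=x]\le Ce^{-\alpha^kx}$, and
$$s_t(x)\le-\tfrac12+C\sum_{k\ge0}\alpha^ke^{-\alpha^kx}.$$

These two bounds show that $\psi_t$ attains its maximum in a fixed compact set and that $|s_t|\le C(1+e^{-x})$. So $\psi_t\ge e^{-V}\sup\psi_t$ if the multiple defining $V$ is large enough. Finally, $\eta_t\psi_t=1$, and the drift condition gives $\eta_tV\le C$. Hence $1\le\sup\psi_t\le C$, which gives the first part of (A1).

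**Verification of (A2).** We use two published facts.

- A density $e^{-\Psi}$ with $\nabla^2\Psi\succeq k\,\mathrm{Id}$ is the image of the standard Gaussian law under a $k^{-1/2}$-Lipschitz map. In dimension one this is the monotone map (Caffarelli, 2000).
- For a standard Gaussian vector $U$ and a bounded function $w$ (Bobkov and Götze, 1999),
$$\mathbb E\exp\inf_{u'}\{w(u')+|U-u'|^2/2\}\le\exp\mathbb Ew(U).\tag{11}$$

The full conditional at $t$ is proportional to $e^{-\Psi_t(x)+\vartheta x}$, with $\vartheta=\alpha\sigma^{-2}(x_{t-1}+x_{t+1})$ and $\Psi_t''\ge k_t$. Here $k_t=(1+\alpha^2)/\sigma^2$, except at the endpoints, where $k_t=\sigma^{-2}$.

Its quantiles are nondecreasing and $k_t^{-1}$-Lipschitz in $\vartheta$. Indeed, for $\delta>0$, the density with parameter $\vartheta+\delta$, shifted left by $\delta/k_t$, has a nonincreasing ratio to the density with parameter $\vartheta$.

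Generate every update by the monotone map from a standard Gaussian variable, and write the result of $k$ passes as $F_k(x,u)$. Coordinatewise differences in $x$ are propagated by at most the matrix $B$ with $a_t=\alpha/(\sigma^2k_t)$, to which Proposition 3(i) applies. The output of one pass is $C$-Lipschitz in the noise of that pass, as one sees by summing over all lifted walks in Appendix D and using $2a<1$. Therefore
$$|F_k(x,u)-F_k(x',u')|\le C\rho^k|x-x'|+C|u-u'|.\tag{12}$$

The log-normalizer of each full conditional has second derivative in $\vartheta$ equal to a variance, which is at most $1/k_t$. Integrating the coordinates in reverse scan order gives
$$\int\Big(\frac{\mathrm dQ(x,\cdot)}{\mathrm dQ(x',\cdot)}\Big)^2\mathrm dQ(x',\cdot)\le e^{C|x-x'|^2}.\tag{13}$$
By the inequalities of Hölder and Jensen, $(Qf(x))^q\le Qf^q(x')\,e^{C|x-x'|^2}$ for all $f\ge0$ and $q\ge2$, with $C$ independent of $q$.

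The law $\Pi$ is strongly log-concave with constant $(1-\alpha)^2/\sigma^2$. So it is the image of a standard Gaussian vector under a $C$-Lipschitz map $G$. For $f$ bounded above and away from zero, put
$$w(u_0,u)=q^{-1}\ln Qf^q\big(F_{K-1}(G(u_0),u)\big).$$
If $q$ is a sufficiently large constant, (12) gives
$$\ln Qf\big(F_{K-1}(G(u_0),u)\big)\le w(u_0',u')+\tfrac12\rho^{2K}|u_0-u_0'|^2+\tfrac12|u-u'|^2.$$
Apply (11) in $u$, multiply the resulting bound on $\ln Q^Kf(G(u_0))$ by $\rho^{-2K}$, and apply (11) in $u_0$. By Jensen's inequality and invariance,
$$\|Q^Kf\|_{\rho^{-2K}}\le e^{\mathbb Ew}\le\|f\|_q.$$
The bound extends to all $f\in L^q$ by approximation.

In particular, a fixed power of $Q$ is a contraction from $L^q$ to $L^{2q}$. It is also a contraction on $L^1$. By Riesz–Thorin interpolation, for $p\in[2,q]$ it is a contraction from $L^p$ to $L^{p'}$, where $1/p'=1/p-1/(4q)$. A bounded number of passes therefore contracts $L^2$ into $L^q$.

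It follows that the first part of (A2) holds with $\tau=C_1\rho^{2K}$, for any large enough $C_1$, as soon as $\tau\le1$. We may assume $n\tau\le1$, since otherwise the theorem is trivial.

Finally, (12), (13) and the joint convexity of the $\chi^2$ divergence give
$$\kappa_2(x)\le\int e^{C\rho^{2K}|x-x'|^2}\,\Pi(\mathrm dx').$$
If $C_1$ is large, Jensen's inequality and the Lipschitz property of $G$ give $\Pi\kappa_2^{1/\tau}\le e^n$. So (A2) holds with $D=2n\tau$, and Theorem 1 concludes the proof. ∎
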